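# A Sharp Regularization Threshold for Particle Semi-Implicit Variational Inference with a Learned Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle variational inference (PVI) trains a kernel and a mixing distribution along the gradient flow of a regularized free energy. Lim and Johansen (2024) obtained exponential convergence of this flow by assuming a log-Sobolev inequality. We determine which regularization strengths guarantee this inequality for the kernel $\mathcal N(z,\sigma^2I)$ with learned bandwidth $\sigma$. We work with the continuous-time, infinite-particle flow. The target and the reference $p_0$ are smooth, bounded perturbations of strongly log-concave densities, with bounded log-Hessians. Let $\lambda>0$ be the entropic regularization and $\kappa\ge0$ the weight decay on $\sigma$. The inequality holds for every such target if and only if $\kappa\ge\lambda\Lambda$, where $\Lambda$ is the top of the spectrum of the Schrödinger operator $4\Delta-(\Delta\log p_0)$. For a standard Gaussian reference, $\Lambda$ is the dimension. Below the threshold, every finite-entropy initialization has a target on which the flow stays arbitrarily suboptimal forever. At or above it, the bandwidth vanishes exponentially, and we find the exact convergence exponent when the regularization is weak.

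## 1 Introduction

Semi-implicit variational inference approximates a posterior $p$ on $\mathbb R^d$ by a mixture $q_{\theta,r}=\int k_\theta(\cdot|z)\,r(\mathrm dz)$. In PVI (Lim and Johansen, 2024), the kernel parameter $\theta$ and the mixing distribution $r$ follow the Euclidean–Wasserstein gradient flow of a free energy. Two regularizers enter this energy: the relative entropy of $r$ with respect to a reference $p_0$, and weight decay on $\theta$.

We study the Gaussian kernel whose parameter is its bandwidth, $\theta=\sigma>0$. This is the "Skip" kernel of Lim and Johansen without its network. Up to the log evidence, the free energy is

$$
\mathcal E(\sigma,r)=\mathsf{KL}(q|p)+\lambda\,\mathsf{KL}(r|p_0)+\frac\kappa2\sigma^2,\qquad q=r*\mathcal N(0,\sigma^2I), \tag{1}
$$

where $(\lambda,\kappa)$ stands for their $(\lambda_r,\lambda_\theta)$. Their Proposition 5 gives convergence at rate $e^{-t/\tau}$ provided that

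$$
\mathcal E(\sigma,r)-\mathcal E^*\le\tau\,\|\nabla\mathcal E(\sigma,r)\|^2\quad\text{for all }(\sigma,r),\qquad \mathcal E^*:=\inf\mathcal E. \tag{2}
$$

They do not verify (2) for any kernel. We show that its validity for all targets is decided by the ratio $\kappa/\lambda$.

For the class of densities in Assumption 1, we prove four results.

1. Inequality (2) holds for every target when $\kappa/\lambda$ is at least a spectral constant $\Lambda$ of the reference (Theorem 1).
2. For every smaller ratio, there are targets that trap the flow from any prescribed bounded set of initializations (Theorem 2).
3. When the ratio is at least $\Lambda$ and the regularization is weak, the free energy converges with an explicit exponent that cannot be improved (Theorem 3).
4. For a standard Gaussian reference and small $\lambda$, traps occur even for strongly log-concave targets, and our bound on $\tau$ is optimal in $\lambda$ up to logarithms near the threshold (Propositions 5 and 6).

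Section 2 introduces $\Lambda$, and Section 3 relates it to the free energy and its flow. Section 4 states the main theorems, and Section 5 gives the log-concave examples. Earlier work is discussed in App. A, and the remaining appendices contain the proofs.

## 2 On learned bandwidths in semi-implicit distributions

For $K\ge1$, call a probability density $e^{-U}$ *$K$-admissible* if $U=U_c+U_b$ with $U_c,U_b$ smooth and

$$
\|\nabla^2U\|_{\rm op}\le K,\qquad \nabla^2U_c\succeq I/K,\qquad|\nabla U_c(0)|\le K,\qquad|U_b|\le K.
$$

Call it *admissible* if this holds for some $K$. Logistic regression posteriors with Gaussian priors are admissible, as are many multimodal densities.

**Assumption 1** (Target, reference and regularization). The densities $p=e^{-U}$ and $p_0=e^{-U_0}$ are $K$-admissible, $0<\lambda\le K$, and $0\le\kappa\le K$.

Since $K$ can be enlarged, all values $\lambda>0$ and $\kappa\ge0$ are covered. Positive constants $C,c$ depend only on $(d,K)$ unless stated otherwise.

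Mixing distributions have finite second moment and finite entropy. We write $\langle\cdot,\cdot\rangle_r$ and $\|\cdot\|_r$ for the inner product and norm of $L^2(r)$. The Fisher informations are

$$
J(r)=\|\nabla\log r\|_r^2,\qquad I(r|\nu)=\|\nabla\log(r/\nu)\|_r^2 .
$$

Let $Z\sim r$ and $\xi\sim\mathcal N(0,I)$ be independent, so that $X=Z+\sigma\xi\sim q$. Put $Pf(z)=\mathbb Ef(z+\sigma\xi)$ and $r_h=r*\mathcal N(0,hI)$.

The pairs $(\sigma,r)$ and $(\sqrt{\sigma^2-h},r_h)$ define the same $q$, so only the regularizers distinguish them. Moving variance from the kernel into $r$ in this way lowers $\mathcal E$ at rate $\Gamma(r)/2$, where

$$
\Gamma(r):=\kappa+\lambda\Big(J(r)-\int\Delta U_0\,\mathrm dr\Big).
$$

The infimum of $\Gamma$ is $\kappa-\lambda\Lambda$, with

$$
\Lambda:=\sup_r\Big\{\int\Delta U_0\,\mathrm dr-J(r)\Big\}.
$$

For $p_0=\mathcal N(0,\Sigma)$ we have $\Lambda=\operatorname{tr}\Sigma^{-1}$, because $\inf J=0$. In general, $\Lambda$ has a spectral description.

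**Proposition 1** (Ground-state representation). *Under Assumption 1, $\Lambda$ is the top of the spectrum of $\varphi\mapsto4\Delta\varphi+(\Delta U_0)\varphi$ on $L^2(\mathbb R^d)$, and $\Lambda>0$. There is a smooth vector field $b$ with $|b|\le C$ such that, whenever $J(r)<\infty$,*

$$
\Gamma(r)=\kappa-\lambda\Lambda+\lambda\|\nabla\log r-b\|_r^2. \tag{3}
$$

See App. C for the proof.

## 3 PVI with a learned bandwidth

### 3.1 Free energy functional

At zero bandwidth, (1) is minimized by the geometric mean $\pi=e^{-V}\propto(p\,p_0^\lambda)^{1/(1+\lambda)}$, which is again $K$-admissible. Define the constant $\mathcal E_\pi$ by

$$
U+\lambda U_0=(1+\lambda)V+\mathcal E_\pi .
$$

Then $\mathsf{KL}(\nu|p)+\lambda\mathsf{KL}(\nu|p_0)=\mathcal E_\pi+(1+\lambda)\mathsf{KL}(\nu|\pi)$ for every $\nu$. In particular, $\mathsf{KL}(\pi|p)\le\mathcal E_\pi\le\lambda\mathsf{KL}(p|p_0)$.

**Proposition 2** (Decomposition of the free energy). *Under Assumption 1,*

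$$
\mathcal E(\sigma,r)-\mathcal E_\pi=(1+\lambda)\mathsf{KL}(q|\pi)+\frac12\int_0^{\sigma^2}\Gamma(r_h)\,\mathrm dh, \tag{4}
$$

$$
\mathcal E(\sigma,r)-\mathcal E_\pi\le\mathsf{KL}(q|\pi)+\lambda\mathsf{KL}(r|\pi)+C\sigma^2. \tag{5}
$$

*Moreover $\mathcal E^*\le\mathcal E_\pi$, with equality if $\kappa\ge\lambda\Lambda$.*

### 3.2 Gradient flow

The Euclidean and Wasserstein components of the gradient are

$$
\partial_\sigma\mathcal E=\sigma\Big(\kappa+\int\Delta U\,\mathrm dq-J(q)\Big),\qquad g=P\nabla\log\frac qp+\lambda\nabla\log\frac r{p_0}. \tag{6}
$$

We put $G=\|g\|_r^2$, which is infinite when $J(r)$ is, and $\|\nabla\mathcal E\|^2=(\partial_\sigma\mathcal E)^2+G$.

A *solution* of the PVI flow is a curve $(\sigma_t,r_t)$, continuous in $(0,\infty)\times(\mathcal P_2,\mathsf W_2)$, such that $r_t=\mathrm{Law}(Z_t)$ and

$$
\dot\sigma_t=-\partial_\sigma\mathcal E(\sigma_t,r_t),\qquad \mathrm dZ_t=-\Big(P\nabla\log\frac{q_t}p+\lambda\nabla U_0\Big)(Z_t)\,\mathrm dt+\sqrt{2\lambda}\,\mathrm dW_t .
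$$

Here $P$ uses the bandwidth $\sigma_t$. The subscript $t$ always denotes time, and the subscript $h$ denotes Gaussian smoothing.

**Proposition 3** (Existence and dissipation). *Under Assumption 1, every initialization $(\sigma_0,r_0)$ has a solution on $[0,\infty)$. Along every solution, $\mathcal E$ is locally absolutely continuous and $\frac{\mathrm d}{\mathrm dt}\mathcal E=-\|\nabla\mathcal E\|^2$ for almost every $t$.*

Our results apply to every solution, so we do not need uniqueness. They rest on an identity linking the two components of the gradient.

**Proposition 4** (Bandwidth identity). *Under Assumption 1, if $J(r)<\infty$, then*

$$
\sigma^{-1}\partial_\sigma\mathcal E=\Gamma(r)-\langle g,\nabla\log r\rangle_r. \tag{7}
$$

The target enters the right side only through $g$. Once $r$ has equilibrated, the sign of $\Gamma(r)$ therefore decides whether the bandwidth shrinks. Propositions 2–4 are proved in App. D.

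## 4 Theoretical analysis

We first give the sufficient condition.

**Theorem 1** (Log-Sobolev inequality). *Under Assumption 1, if $\kappa\ge\lambda\Lambda$, then (2) holds with $\tau=C\lambda^{-2}$. Every solution then satisfies*

$$
\mathsf{KL}(q_t|\pi)\le\mathcal E(\sigma_t,r_t)-\mathcal E^*\le e^{-t/\tau}\big(\mathcal E(\sigma_0,r_0)-\mathcal E^*\big).
$$

The condition cannot be relaxed, even if one asks only for convergence without a rate.

**Theorem 2** (Traps). *Let $p_0$ be admissible, $\lambda>0$ and $0\le\kappa<\lambda\Lambda$. For every $M\ge1$ there is an admissible target $p$ with the following property. Every solution with $1/M\le\sigma_0\le M$ and $\mathsf{KL}(r_0|p_0)\le M$ satisfies*

$$
\mathcal E(\sigma_t,r_t)\ge\mathsf{KL}(q_t|p)\ge\mathcal E^*+M\qquad\text{for all }t\ge0.
$$

The construction starts from a target that repels the bandwidth from zero. It then adds an oscillation too fine for any reachable bandwidth to detect. The admissibility constant of the resulting target depends on $M$.

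Together, the two theorems give a characterization.

**Corollary** (Sharp threshold). *Let $p_0$ be admissible, $\lambda>0$ and $\kappa\ge0$. The following are equivalent.*

- *(i) $\kappa\ge\lambda\Lambda$.*
- *(ii) For every admissible target, (2) holds with some $\tau<\infty$.*
- *(iii) There is an initialization from which $\mathcal E(\sigma_t,r_t)\to\mathcal E^*$ for every admissible target.*

Since $\Lambda>0$, the choice $\kappa=0<\lambda$ is always below the threshold. Lim and Johansen use this choice in their Sections 5.2–5.4, although with network kernels that our theorems do not cover.

At or above the threshold, the speed of the flow is governed by

$$
\gamma:=\Gamma(\pi)=\kappa+\frac{\lambda}{1+\lambda}\int(\Delta U-\Delta U_0)\,\mathrm d\pi .
$$

**Theorem 3** (Exact exponent). *Under Assumption 1, let $\kappa\ge\lambda\Lambda$. Then $0<\gamma\le\kappa+2Kd\lambda$. Along every solution, $e^{\gamma t}\sigma_t$ converges to a positive limit, and*

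$$
\mathcal E(\sigma_t,r_t)-\mathcal E^*\ge c'e^{-2\gamma t}.
$$

*There is $c_0=c_0(d,K)>0$ such that, if $\gamma<c_0$, then also*

$$
\mathcal E(\sigma_t,r_t)-\mathcal E^*\le C'e^{-2\gamma t}.
$$

*The constants $c',C'>0$ may depend on the problem and the solution, but not on $t$.*

All three theorems are proved in App. E.

## 5 Examples

In this section $p_0=\mathcal N(0,I)$, so the threshold is $\kappa=d\lambda$. The proofs are in App. F.

### 5.1 A log-concave trap

Fix $\rho\in[0,1)$. For small $\lambda$, set

$$
s=\frac1{1-\rho},\qquad \frac1v=\frac1{s+1}-\rho\lambda,\qquad\omega^2=8\log\frac1\lambda,\qquad\varepsilon=\frac1{2v\omega^2},
$$

and consider the target

$$
p(x)\propto\exp\Big(-\frac{|x|^2}{2v}-\varepsilon\sum_{i=1}^d\cos(\omega x_i)\Big). \tag{8}
$$

The Hessian of $-\log p$ lies between $I/(2v)$ and $3I/(2v)$. The target is thus strongly log-concave, with condition number at most $3$.

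**Proposition 5** (Log-concave trap). *There are $\lambda_\rho,c_\rho,C_\rho>0$, depending only on $\rho$, for which the following holds. Let $\lambda\le\lambda_\rho$ and $\kappa=\rho d\lambda$. For the target (8), every solution from $\sigma_0=1$, $r_0=\mathcal N(0,sI)$ satisfies*

$$
\inf_{t\ge0}\mathsf{KL}(q_t|p)\ge\frac{c_\rho\,d}{\log^2(1/\lambda)},\qquad\text{whereas}\qquad\mathcal E^*\le C_\rho\,d\lambda .
$$

Restricting to strongly log-concave targets therefore lowers the threshold by at most a factor $1-o(1)$ as $\lambda\to0$. When $\kappa=0$, the trapped initialization is $r_0=p_0$.

### 5.2 The size of the log-Sobolev constant

**Proposition 6** (Lower bound on $\tau$). *Let $d\lambda\le\kappa\le2d\lambda$, and let $p$ be the $4$-admissible target (8) with $\rho=0$. For small $\lambda$, every $\tau$ satisfying (2) obeys*

$$
\tau\ge\frac{c}{d\,\lambda^2\log^2(1/\lambda)},
$$

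*where $c>0$ is an absolute constant.*

Hence the power $\lambda^{-2}$ in Theorem 1 is optimal. For these targets in fixed dimension, the true exponent $2\gamma$ has order $\lambda$. Inequality (2) can certify only an exponent of order $\lambda^2\log^2(1/\lambda)$.

## 6 Conclusion, Limitations, and Future Work

For a Gaussian kernel with learned bandwidth and $\lambda>0$, the conditional convergence result for PVI holds on all admissible targets exactly when $\kappa\ge\lambda\Lambda$. In that regime the kernel collapses to a point mass. Every smaller weight decay admits permanent traps.

We have treated only the continuous-time, infinite-particle flow. Our kernel is unbounded as $\sigma\to0$, so it falls outside the boundedness assumptions that Lim and Johansen use for existence of minimizers and propagation of chaos. Their Proposition 5 does not need those assumptions. Theorem 1 also relies on penalizing $\sigma$ itself: with the parameter $\log\sigma$, traps exist for every $\kappa$ (App. E.3). We do not know the corresponding criterion for full covariances or network kernels, or how a finite particle system behaves as the bandwidth collapses.

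## A Related work

The functional, the flow and hypothesis (2) are due to Lim and Johansen (2024). The Euclidean–Wasserstein geometry was used for marginal likelihood estimation by Kuntz et al. (2023). For that problem, Caprio et al. (2024) prove an analogue of (2) under strong log-concavity. Their functional does not contain the entropy of a mixture.

With $\sigma$ frozen, PVI is a mean-field Langevin dynamics. Chizat (2022) and Nitanda et al. (2022) prove exponential convergence of such dynamics under a uniform log-Sobolev inequality. The generic bounds on its constant are exponential in $1/\lambda$. Their argument uses convexity in the measure, which does not extend to the pair $(\sigma,r)$.

With $\sigma$ frozen and no noise, Huix et al. (2024) prove a descent lemma and a bound on averaged gradients. For the related likelihood problem, also without noise and at fixed bandwidth, Wang et al. (2026) show that pure transport from a Gaussian can have a suboptimal limit. Our traps persist under noise because the obstruction lies in the shared bandwidth.

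Several of our tools are borrowed. Testing one gradient flow against another is the flow interchange method of Matthes et al. (2009). Carrillo et al. (2019, 2024) apply entropy and commutator estimates to mollified flows, and Lemma 1 below is of this kind. Kunin et al. (2021) derive identities from symmetries broken by weight decay, and (7) is an analogue for the heat semigroup. Identity (3) is the classical ground-state transform. The simultaneous heat flow in Lemma 4 is used as in Chen et al. (2022).

## B Standard facts

Let $\nu=e^{-V}$ be any $K$-admissible density.

**(B1)** We have $\mathsf{KL}(r|\nu)\le C\,I(r|\nu)$ and $\mathsf W_2^2(r,\nu)\le C\,\mathsf{KL}(r|\nu)$. These follow from the theorems of Bakry–Émery, Holley–Stroock and Otto–Villani (see Bakry et al., 2014). For an $a$-strongly log-concave density, the second constant can be taken to be $2/a$. The first inequality holds for $\nu_h$ with constant $C+h/2$ (Chafaï, 2004).

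**(B2)** We have $|\nabla V(z)|\ge|z|/K-C$. Indeed, for $|z|\ge1$ and $e=z/|z|$,

$$
\nabla V(z)\cdot e\ge V(z)-V(z-e)-K/2\ge(|z|-1)/K-7K/2 .
$$

**(B3)** We have $\nabla\log q(X)=-\mathbb E[\xi|X]/\sigma$, so $J(q)\le d/\sigma^2$. Also $|\nabla\log q(x)|\le\sigma^{-2}\mathbb E|x-Z|$, because the Gaussian weight decreases with $|x-Z|$. If $J(r)<\infty$, then $\nabla\log q(X)=\mathbb E[\nabla\log r(Z)|X]$, so $J(q)\le J(r)$.

**(B4)** De Bruijn's identities are

$$
\partial_h\int r_h\log r_h=-\tfrac12J(r_h),\qquad \partial_h\mathsf{KL}(r_h|\nu_h)=-\tfrac12I(r_h|\nu_h)
$$

(see Bakry et al., 2014; Chen et al., 2022). The first implies $\mathsf{KL}(q|\nu)\le\mathsf{KL}(r|\nu)+Kd\sigma^2/2$.

**(B5)** Suppose $J(r)<\infty$. Let $F$ be a locally Lipschitz vector field with at most linear growth and bounded divergence. Integration by parts with a cutoff gives $\langle F,\nabla\log r\rangle_r=-\int\nabla\cdot F\,\mathrm dr$. In particular, $J(\nu)=\int\Delta V\,\mathrm d\nu$.

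## C Proofs in Section 2

*Proof of Proposition 1.* The substitution $r=\varphi^2$ gives $J(r)=4\int|\nabla\varphi|^2$. The definition of $\Lambda$ is therefore the Rayleigh–Ritz formula for the top of the spectrum, and the supremum may be taken over $\varphi\in C_c^\infty$. In particular, $|\Lambda|\le Kd$.

We use the Allegretto–Piepenbrink theorem (Simon, 1982, Theorem C.8.1). For a bounded potential, it gives a positive solution of the Schrödinger equation on $\mathbb R^d$ at the edge of the spectrum. Thus there is a smooth $\psi>0$ with

$$
4\Delta\psi=(\Lambda-\Delta U_0)\psi .
$$

Harnack's inequality gives $\sup_{B(x,1)}\psi\le C\psi(x)$. The interior gradient estimate then gives $|\nabla\psi(x)|\le C\psi(x)$ (see Gilbarg and Trudinger, 2001, for both).

The field $b=2\nabla\log\psi$ is therefore bounded, and $2\nabla\cdot b+|b|^2=\Lambda-\Delta U_0$. By (B5),

$$
\|\nabla\log r-b\|_r^2=J(r)+\Lambda-\int\Delta U_0\,\mathrm dr,
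$$

which is (3). Taking $r=p_0$ gives $\Lambda=\|\nabla U_0+b\|_{p_0}^2$. This is positive because $\nabla U_0$ is unbounded, by (B2). ∎

## D Proofs in Section 3

*Proof of Proposition 2.* By (B4),

$$
\lambda\mathsf{KL}(r|p_0)+\frac\kappa2\sigma^2=\lambda\mathsf{KL}(q|p_0)+\frac12\int_0^{\sigma^2}\Gamma(r_h)\,\mathrm dh .
$$

Adding $\mathsf{KL}(q|p)$ gives (4). The definition of $\mathcal E_\pi$ also gives

$$
\mathcal E-\mathcal E_\pi=\mathsf{KL}(q|\pi)+\lambda\mathsf{KL}(r|\pi)+\lambda\int(V-U_0)\,\mathrm d(q-r)+\frac\kappa2\sigma^2 .
$$

The integral is at most $Kd\sigma^2$, which proves (5).

Taking $r=\pi$ and $\sigma\to0$ in (5), and using (B4), shows that $\mathcal E^*\le\mathcal E_\pi$. If $\kappa\ge\lambda\Lambda$, then $\Gamma\ge0$, and (4) gives the reverse inequality. ∎

*Proof of Proposition 3.* **Local existence.** Let $\sigma$ range over a compact subset of $(0,\infty)$. By (B3), the drift and its $z$-derivative are bounded by a multiple of $1+|z|+\mathbb E|Z|$. By dominated convergence, the drift depends continuously on $(\sigma,r)$ for the $\mathsf W_1$ topology. So does $\partial_\sigma\mathcal E$, since $\int|\nabla\log q|^4\mathrm dq\le\sigma^{-4}\mathbb E|\xi|^4$ supplies uniform integrability.

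Consider the curves on $[0,T]$ that start at $(\sigma_0,r_0)$ and satisfy three conditions:

- $\sigma_t\in[\sigma_0/2,2\sigma_0]$;
- $\int|z|^2\mathrm dr_t\le1+\int|z|^2\mathrm dr_0$;
- the curve is $\frac13$-Hölder with constant $1$ for $|\cdot|+\mathsf W_1$.

They form a convex set that is compact for uniform convergence. Insert such a curve into the coefficients and solve the resulting decoupled equations. This defines a continuous map. Its outputs are uniformly $\frac12$-Hölder for $|\cdot|+\mathsf W_2$, so it preserves the set when $T$ is small. Schauder's theorem gives a solution. The time $T$ depends on the initialization only through bounds on $\sigma_0$, $1/\sigma_0$ and $\int|z|^2\mathrm dr_0$.

**Dissipation.** Along any solution, the drift is square-integrable for $r_t\,\mathrm dt$ on bounded intervals. Together with finite initial entropy, this implies $\int_0^TJ(r_t)\,\mathrm dt<\infty$ (Bogachev et al., 2015, Theorem 7.4.1).

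Thus $r_t$ solves a continuity equation with the square-integrable velocity $-g_t$. Likewise, $q_t$ solves one with velocity $\mathbb E[-g_t(Z)+\dot\sigma_t\xi\,|\,X]$. Both curves have integrable Fisher information, so the chain rule for relative entropy applies (Ambrosio et al., 2008, Sections 10.1.2 and 10.4). It gives

$$
\frac{\mathrm d}{\mathrm dt}\mathcal E=-G+\dot\sigma\,\partial_\sigma\mathcal E=-\|\nabla\mathcal E\|^2 .
$$

**Global existence.** The energy bound and (B1) control $\int|x|^2\mathrm dq_t=\int|z|^2\mathrm dr_t+d\sigma_t^2$. By (6), $\sigma_t\ge\sigma_0e^{-(\kappa+Kd)t}$. The local construction can therefore be repeated up to any time. ∎

*Proof of Proposition 4.* By (B3), $\langle P\nabla\log q,\nabla\log r\rangle_r=J(q)$. By (B5), $\langle P\nabla U,\nabla\log r\rangle_r=-\int\Delta U\,\mathrm dq$. Hence

$$
\langle g,\nabla\log r\rangle_r=J(q)-\int\Delta U\,\mathrm dq+\Gamma(r)-\kappa .
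$$

Comparing with (6) gives (7). ∎

## E Proofs in Section 4

### E.1 Two estimates valid for all $\kappa$

The lemmas of this appendix are stated under Assumption 1, for $r$ with $J(r)<\infty$. Put

$$
u=\log(q/\pi),\qquad D=\|P\nabla u\|_r^2,\qquad I_q=I(q|\pi),\qquad I_r=I(r|\pi),\qquad N^2=G+\sigma^2 .
$$

Constants $C_\lambda$ depend only on $(d,K,\lambda)$.

**Lemma 1.** $D+\lambda I_q+\lambda^2I_r\le2G+C\lambda\sigma^2$.

*Proof.* Since $\nabla U+\lambda\nabla U_0=(1+\lambda)\nabla V$, we have

$$
g=P\nabla u+\lambda\nabla\log\frac r\pi+\lambda e,\qquad e=(P-\mathrm{Id})\nabla(V-U_0),\qquad |e|\le2K\sqrt d\,\sigma .
$$

By (B3) and Young's inequality,

$$
\Big\langle P\nabla u,\nabla\log\frac r\pi\Big\rangle_r=I_q-\mathbb E\big[\nabla u(X)\cdot(\nabla V(X)-\nabla V(Z))\big]\ge\frac{I_q}2-\frac{K^2d\sigma^2}2 .
$$

Therefore $\|g-\lambda e\|_r^2\ge D+\lambda I_q+\lambda^2I_r-\lambda K^2d\sigma^2$. The left side is at most $2G+8\lambda^2K^2d\sigma^2$, and $\lambda\le K$. ∎

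**Lemma 2.** $J(r)\le C_\lambda(1+N^2)$ and $\big|\sigma^{-1}\partial_\sigma\mathcal E-\Gamma(\pi)\big|\le C_\lambda(N+N^2)$.

*Proof.* The norm $\|\nabla V\|_r$ differs from $\sqrt{J(r)}$ by at most $\sqrt{I_r}$. It differs from $\sqrt{J(\pi)}=\|\nabla V\|_\pi$ by at most $K\mathsf W_2(r,\pi)$. By (B1) and Pinsker's inequality,

$$
\big|\sqrt{J(r)}-\sqrt{J(\pi)}\big|+\Big|\int\Delta U_0\,\mathrm d(r-\pi)\Big|\le C\sqrt{I_r}.
$$

Now $J(\pi)\le Kd$, and $\sqrt{I_r}\le C_\lambda N$ by Lemma 1. This gives the first claim and $|\Gamma(r)-\Gamma(\pi)|\le C_\lambda(N+N^2)$. The second claim follows from (7), since $|\langle g,\nabla\log r\rangle_r|\le N\sqrt{J(r)}$. ∎

### E.2 Proof of Theorem 1

The threshold is used to control the bandwidth by the gradient.

**Lemma 3.** *If $\kappa\ge\lambda\Lambda$, then $\sigma^2\le C\lambda^{-2}\|\nabla\mathcal E\|^2$.*

*Proof.* **Large bandwidths.** Suppose $\sigma\ge3K$. We have $\Delta PU_c\ge d/K$ and

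$$
|\Delta PU_b(z)|=\sigma^{-2}\big|\mathbb E[(|\xi|^2-d)U_b(z+\sigma\xi)]\big|\le2Kd/\sigma^2 .
$$

By (6) and (B3), $\sigma^{-1}\partial_\sigma\mathcal E\ge d/K-3Kd/\sigma^2\ge d/(2K)$. This proves the claim in this case.

**Separation from the ground state.** Suppose $\sigma<3K$. Put $\eta=\|\nabla\log r-b\|_r$, and let $C_0$ be the bound on $|b|$ from Proposition 1. We claim that

$$
\eta+\sqrt G\ge c_1 \tag{9}
$$

for some $c_1=c_1(d,K)>0$.

By (B3), $P\nabla\log q(Z)=\mathbb E\big[\mathbb E[\nabla\log r(Z)|X]\,\big|\,Z\big]$. So each of $\nabla\log r$ and $P\nabla\log q$ is a field bounded by $C_0$ plus a field of $L^2(r)$ norm at most $\eta$. The formula for $g$ then gives

$$
\big\|\big(|P\nabla U+\lambda\nabla U_0|-(1+\lambda)C_0\big)_+\big\|_r\le\sqrt G+(1+\lambda)\eta .
$$

We also have $|P\nabla U+\lambda\nabla U_0|\ge|\nabla V|-K\sqrt d\,\sigma$. By (B2), the function inside the norm is at least $1$ for $|z|\ge R$, where $R=R(d,K)$. Hence

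$$
r(|z|\ge R)\le C(G+\eta^2). \tag{10}
$$

Next apply (B5) to the field $fe_1$, where $f(z)=\exp\big((C_0+1)\min(z_1,R)\big)$. This gives

$$
\int(\partial_1f-C_0f)\,\mathrm dr\le C\eta .
$$

The integrand is at least $e^{-(C_0+1)R}$ on $\{|z|<R\}$ and at least $-C$ elsewhere. With (10), we obtain $c\le C(\eta+\eta^2+G)$, which proves (9).

**Conclusion.** Choose $c_2>0$ so small that $c_2K\le c_1/2$ and $c_2(x+C_0)\le x^2/2$ for all $x\ge c_1/2$.

If $\sqrt G>c_2\lambda$, then $\sigma^2\le9K^2\le CG/\lambda^2$. Otherwise $\eta\ge c_1/2$ by (9). In that case, (3) and (7) give

$$
\sigma^{-1}\partial_\sigma\mathcal E\ge\lambda\eta^2-\sqrt G\,(\eta+C_0)\ge\lambda\eta^2/2\ge\lambda c_1^2/8 . \qquad∎
$$

*Proof of Theorem 1.* Inequality (2) is trivial when $J(r)=\infty$. Otherwise, apply Proposition 2 with (B1), then Lemma 1, then Lemma 3:

$$
\mathcal E-\mathcal E^*\le C(I_q+\lambda I_r+\sigma^2)\le C(G/\lambda+\sigma^2)\le C\lambda^{-2}\|\nabla\mathcal E\|^2 .
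$$

The decay estimate follows from Proposition 3 and Grönwall's inequality. The bound on $\mathsf{KL}(q_t|\pi)$ follows from (4). ∎

### E.3 Proof of Theorem 2

**A target that repels the bandwidth from zero.** Since $\kappa<\lambda\Lambda$, there is $\varphi\in C_c^\infty$ with $\int\varphi^2=1$ and $\Gamma(\varphi^2)<0$. Fisher information is convex, so

$$
\pi^\circ=(1-\delta)\varphi^2+\delta p_0
$$

satisfies $\beta:=-\Gamma(\pi^\circ)>0$ for small $\delta>0$.

The function $\log(\pi^\circ/p_0)$ is smooth and constant outside a compact set. Hence $p^\circ\propto p_0(\pi^\circ/p_0)^{1+\lambda}$ is admissible, and its geometric mean with $p_0$, as defined in Section 3.1, is $\pi^\circ$. We mark quantities for the target $p^\circ$ with a circle.

By Lemma 2 and Young's inequality, there are $s_1\in(0,1/M]$ and $C_1<\infty$ such that

$$
-\sigma^{-1}\partial_\sigma\mathcal E^\circ\ge\beta/2-C_1G^\circ\qquad\text{whenever }\sigma\le s_1\text{ and }J(r)<\infty. \tag{11}
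$$

Let $A$ be the supremum of $\mathcal E^\circ$ over the allowed initializations. It is finite by (B4) and the boundedness of $\log(p^\circ/p_0)$. Set

$$
s_0=\tfrac12\,s_1e^{-2C_1(A+2)} .
$$

**Adding an oscillation.** Let $f(x)=a\cos(\omega x_1)$, and define the admissible target

$$
p=p^\circ e^{-f}/\mathcal Z,\qquad\mathcal Z=\int e^{-f}\,\mathrm dp^\circ .
$$

As $\omega\to\infty$,

$$
\int e^{-f/(1+\lambda)}\,\mathrm d\pi^\circ\to\frac1{2\pi}\int_0^{2\pi}e^{-a\cos y/(1+\lambda)}\,\mathrm dy .
$$

The limit tends to infinity with $a$. We can therefore choose first $a>0$ and then $\omega\ge1$ so that

$$
(1+\lambda)\log\int e^{-f/(1+\lambda)}\,\mathrm d\pi^\circ\ge M+1+\mathcal E_\pi^\circ, \tag{12}
$$

and so that $\epsilon:=a\omega^2e^{-s_0^2\omega^2/2}$ satisfies $\epsilon\le1$ and $2C_1\epsilon^2+\epsilon\le\beta/2$.

The quantities for $p$ and $p^\circ$ are related by

$$
\mathcal E=\mathcal E^\circ+\int Pf\,\mathrm dr+\log\mathcal Z,\qquad g=g^\circ+\nabla Pf,\qquad\frac{\partial_\sigma\mathcal E}\sigma=\frac{\partial_\sigma\mathcal E^\circ}\sigma+\int\Delta Pf\,\mathrm dr .
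$$

Since $Pf=e^{-\sigma^2\omega^2/2}f$, each of $|Pf|$, $|\nabla Pf|$ and $|\Delta Pf|$ is at most $\epsilon$ when $\sigma\ge s_0$.

**The bandwidth never reaches $s_0$.** Take an allowed solution for the target $p$, and suppose that $\sigma_t$ first equals $s_0$ at time $T$. Proposition 3 and $\mathcal E^\circ\ge0$ give

$$
\int_0^TG_t\,\mathrm dt\le A+2 .
$$

Because $\sigma_0\ge s_1$, there is a last time $T'<T$ at which $\sigma_t=s_1$. For almost every $t\in[T',T]$, inequality (11) gives

$$
\frac{\mathrm d}{\mathrm dt}\log\sigma_t\ge\frac\beta2-C_1(2G_t+2\epsilon^2)-\epsilon\ge-2C_1G_t .
$$

Thus $\sigma_T\ge s_1e^{-2C_1(A+2)}=2s_0$, a contradiction.

**The gap.** For all $t$ we now have

$$
\mathsf{KL}(q_t|p)=\mathsf{KL}(q_t|p^\circ)+\int Pf\,\mathrm dr_t+\log\mathcal Z\ge\log\mathcal Z-1 .
$$

On the other hand, Proposition 2 and (12) give

$$
\mathcal E^*\le\mathcal E_\pi=\mathcal E_\pi^\circ+\log\mathcal Z-(1+\lambda)\log\int e^{-f/(1+\lambda)}\,\mathrm d\pi^\circ\le\log\mathcal Z-1-M . \qquad∎
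$$

*Remark.* Suppose instead that the parameter is $\theta=\log\sigma$, with penalty $\kappa\theta^2/2$. Construct $p^\circ$ as for zero weight decay, and include the penalty in $A$. For $s_0\le\sigma\le s_1\le1$, the same estimate gives $\dot\theta\ge-2C_1\sigma^2G-\kappa\theta\ge-2C_1G$. The conclusion of Theorem 2 then holds for every $\kappa\ge0$.

### E.4 Proof of Theorem 3

The upper bound requires an estimate in which the coefficient of $G$ stays bounded as $\lambda\to0$.

**Lemma 4.** *With $\ell=\log(e+\sigma^{-2})$, we have $\mathsf{KL}(q|\pi)\le C(D+\sigma^2\ell\,I_q)$.*

*Proof.* Let $0<h\le1/(2K)$ and $Y=X+\sqrt h\,\xi'$, where $\xi'$ is an independent standard Gaussian. Let $q^y$ and $\pi^y$ be the laws of $X$ given $Y=y$ under the priors $q$ and $\pi$. Then

$$
\nabla\log\frac{q_h}{\pi_h}(y)=\mathbb E[\nabla u(X)|Y=y]-\int\nabla V\,\mathrm d(q^y-\pi^y).
$$

The law $\pi^y$ is $1/(2h)$-strongly log-concave. By (B1), the last term has squared length at most $4K^2h\,\mathsf{KL}(q^y|\pi^y)$. By the chain rule for relative entropy, the mean of this bound under $q_h$ is at most $4K^2h\,\mathsf{KL}(q|\pi)$.

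Given $Z$, the pair $(X,Y)$ is Gaussian, with squared correlation $\sigma^2/(\sigma^2+h)$ in each coordinate. Conditioning on $Y$ multiplies the squared norm of the degree-$k$ Hermite component of $\nabla u(X)$ by the $k$-th power of this number. The component of degree zero is $P\nabla u(Z)$. Hence

$$
\mathbb E\big|\mathbb E[\nabla u(X)|Y]\big|^2\le\mathbb E\big|\mathbb E[\nabla u(X)|Z,Y]\big|^2\le D+\frac{\sigma^2}{\sigma^2+h}I_q .
$$

Combining the two bounds,

$$
I(q_h|\pi_h)\le2D+\frac{2\sigma^2}{\sigma^2+h}I_q+8K^2h\,\mathsf{KL}(q|\pi). \tag{13}
$$

For $h_0\le1/(2K)$, facts (B4) and (B1) give

$$
\mathsf{KL}(q|\pi)\le C\,I(q_{h_0}|\pi_{h_0})+\frac12\int_0^{h_0}I(q_h|\pi_h)\,\mathrm dh .
$$

Insert (13), and choose $h_0=h_0(d,K)$ so that the total coefficient of $\mathsf{KL}(q|\pi)$ on the right is at most $1/2$. The claim follows because $\int_0^{h_0}(\sigma^2+h)^{-1}\mathrm dh\le\ell$. ∎

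*Proof of Theorem 3.* By (3) and (B2), $\gamma\ge\lambda\|\nabla V+b\|_\pi^2>0$. The formula for $\gamma$ in Section 4 follows from (B5), and it implies $\gamma\le\kappa+2Kd\lambda$.

**The bandwidth.** Write $y(t)=\mathcal E(\sigma_t,r_t)-\mathcal E^*$. Lemma 3, Proposition 3 and Theorem 1 give

$$
\int_t^\infty N_s^2\,\mathrm ds\le C_\lambda\,y(t)\le C_\lambda\,y(0)e^{-t/\tau}. \tag{14}
$$

Summing over unit intervals shows that $N_t$ and $(1+t)N_t^2$ are integrable. By Lemma 2, so is $\frac{\mathrm d}{\mathrm dt}(\log\sigma_t+\gamma t)$. Hence $e^{\gamma t}\sigma_t$ has a positive limit.

**The lower bound.** Since $N_s\ge\sigma_s$, the first inequality in (14) now gives $y(t)\ge c'e^{-2\gamma t}$.

**The upper bound.** By (4) and $J(r_h)\le J(r)$,

$$
y\le C\,\mathsf{KL}(q|\pi)+C\sigma^2(1+J(r)).
$$

Lemmas 1, 2 and 4 turn this into

$$
y\le C_2G+C_\lambda\sigma^2(1+\ell N^2),
$$

where $C_2$ depends only on $(d,K)$. Along the solution, $\sigma_t^2=O(e^{-2\gamma t})$ and $\ell=O(1+t)$. Since $\dot y\le-G$,

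$$
\frac{\mathrm d}{\mathrm dt}\big(e^{2\gamma t}y\big)\le-\Big(\frac1{C_2}-2\gamma\Big)e^{2\gamma t}y+C'\big(1+(1+t)N_t^2\big).
$$

The last term is a constant plus an integrable function. If $\gamma<c_0:=1/(2C_2)$, Grönwall's inequality shows that $e^{2\gamma t}y$ is bounded. ∎

## F Proofs in Section 5

*Proof of Proposition 5.* Put $w=s+1$, $f(x)=\varepsilon\sum_i\cos(\omega x_i)$ and $m(\nu)=d^{-1}\int|x|^2\mathrm d\nu$. For small $\lambda$ we have $w\le v\le2w$. Whenever $\sigma\ge1/2$,

$$
|Pf|\le\varepsilon d\,e^{-\omega^2/8}=\varepsilon d\lambda .
$$

**The bandwidth stays above $1/2$.** Since $\sigma^2=m(q)-m(r)$, the weight decay can be absorbed into the two relative entropies:

$$
\mathcal E=\mathsf{KL}\big(q|\mathcal N(0,wI)\big)+\lambda\mathsf{KL}\big(r|\mathcal N(0,sI)\big)+\int Pf\,\mathrm dr+\text{const}.
$$

The first two terms vanish initially. By Proposition 3, their sum is at most $2\varepsilon d\lambda$ until $\sigma_t$ reaches $1/2$.

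Gaussians maximize entropy at a given second moment. Therefore

$$
\mathsf{KL}\big(\nu|\mathcal N(0,aI)\big)\ge\tfrac d2\,\Phi\big(m(\nu)/a\big),\qquad\Phi(x)=x-1-\log x .
$$

It follows that $\Phi(m(q_t)/w)\le4\varepsilon\lambda$ and $\Phi(m(r_t)/s)\le4\varepsilon$ up to that time. As $\lambda\to0$ we have $\varepsilon\to0$, so these bounds force $\sigma_t^2$ arbitrarily close to $w-s=1$, uniformly in $d$. For $\lambda\le\lambda_\rho$, the bandwidth therefore never reaches $1/2$.

**The gap.** We use $e^{-x}\ge1-x+x^2/3$ for $|x|\le1$. Together with $\mathbb E\cos(\omega\sqrt v\,\xi_1)\le\lambda$ and $\mathbb E\cos^2(\omega\sqrt v\,\xi_1)\ge1/2$, it gives

$$
\mathbb Ee^{-\varepsilon\cos(\omega\sqrt v\,\xi_1)}\ge1-\varepsilon\lambda+\varepsilon^2/6 .
$$

Note that $\lambda/\varepsilon\to0$ as $\lambda\to0$. For small $\lambda$, every $(\sigma,r)$ with $\sigma\ge1/2$ thus satisfies

$$
\mathsf{KL}(q|p)\ge\int Pf\,\mathrm dr+d\log\mathbb Ee^{-\varepsilon\cos(\omega\sqrt v\,\xi_1)}\ge\frac{d\varepsilon^2}8 . \tag{15}
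$$

This is the claimed lower bound, because $\varepsilon\ge1/(32w\log(1/\lambda))$.

Finally, $p$ is a product of $d$ uniformly bounded perturbations of $\mathcal N(0,v)$. Hence $\mathcal E^*\le\mathcal E_\pi\le\lambda\mathsf{KL}(p|p_0)\le C_\rho d\lambda$. ∎

*Proof of Proposition 6.* Here $v=2$. We evaluate (2) at $(\sigma,r)=(1,p_0)$, where $q=\mathcal N(0,2I)$. Neither (15) nor the bound $\mathcal E^*\le\lambda\mathsf{KL}(p|p_0)$ involves $\kappa$. So $\mathcal E-\mathcal E^*\ge d\varepsilon^2/16$ for small $\lambda$.

By (6), $g=\nabla Pf$ and $\partial_\sigma\mathcal E=\kappa+\int\Delta Pf\,\mathrm dr$ at this point. Since $|\nabla Pf|\le\sqrt d\,\lambda$ and $|\Delta Pf|\le d\lambda$, we have $\|\nabla\mathcal E\|^2\le10d^2\lambda^2$. Hence $\tau\ge\varepsilon^2/(160\,d\lambda^2)$, where $\varepsilon=1/(32\log(1/\lambda))$. ∎
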